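# The integrated squared error of wavelet estimators under weak dependence: asymptotic normality and the failure of whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic distribution of the integrated squared error of multivariate linear wavelet estimators of a density and, with density weighting, of a regression function. The stationary observations need not be mixing and need not have joint densities. We assume a bounded marginal density, bounded variation of the response function and of the factors of the scaling function, and $\widetilde\alpha$-dependence coefficients of order $k^{-a}$ with $a>4$. Under a non-degeneracy condition, the standardized error is asymptotically normal when the resolution level $\tau\to\infty$ satisfies $2^{d\tau(1+1/a)}=o(n)$. This range cannot be enlarged in general. For compactly supported densities, we give a necessary and sufficient condition for the asymptotic variance to equal that of independent data. The condition fails for the classical binary autoregression, where the variance is three times as large. We also obtain a Student pivot and $\mathbf L^2$ confidence sets.

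*Mathematics subject classification (2020):* 62E20, 60F05, 62G07, 62G08, 62G15.

*Keywords and phrases:* wavelet estimators, integrated squared error, non-mixing processes, weak dependence, central limit theorem, confidence sets.

## 1. Introduction

A pointwise limit theorem for a curve estimator gives a confidence interval at one point. To test a model, or to locate the whole curve, one needs the law of a global error, usually the integrated squared error. For independent data its asymptotic normality is due to Bickel and Rosenblatt [3] and Hall [13]; see [25] for wavelets. Extensions to absolutely regular sequences, under conditions on the joint densities, were obtained in [22], [23] and [20]. In these extensions the limit is the same as for independent data, an instance of the principle known as *whitening by windowing* [14].

Such assumptions exclude some very simple models. Let $b\ge2$ be an integer, let the $\xi_i$ be independent and uniform on $\{0,\dots,b-1\}$, and consider the stationary solution of

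$$X_i=(X_{i-1}+\xi_i)/b. \tag{1.1}$$

It is not strongly mixing (see [2] for $b=2$). Motivated by this example, Allaoui, Bouzebda and Liu [1] studied the pointwise asymptotic normality of wavelet regression estimators under $\widetilde\alpha$-dependence. They assume bounded bivariate densities, which (1.1) does not have, and they leave inference on the whole curve open.

We treat that problem in $\mathbf L^2$, with no assumption on joint densities. Put $D=2^{d\tau}$, where $\tau\to\infty$ is the resolution level. We assume a bounded marginal density, the bounded variation conditions of Sections 2 and 4, and dependence coefficients of order $k^{-a}$ with $a>4$. The last condition is weaker than the one in [1]. Our results are as follows.

- The integrated squared error is asymptotically normal if $D^{1+1/a}=o(n)$ and its variance does not degenerate (Theorem 4.1). In regression, the error is weighted by the squared density estimator.
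- The condition $D^{1+1/a}=o(n)$ is sharp for this theorem, for every $a>4$ and every $d$ (Theorem 4.2).
- For a compactly supported density, the asymptotic variance is at least its value under independence. Equality holds if and only if certain correlation sums of the pairs $(\mathbf X_0,\mathbf X_k)$ tend to zero (Theorem 4.3). We compute the variance for (1.1) and for a class of dynamical systems.
- Under the assumptions of Theorem 4.1, a statistic built from a fixed number of batches has a Student limit, whether or not whitening holds (Corollary 4.3).

The closest precedent for the inflated variance concerns tests of random digits. For (1.1) with $b=2$ and the Haar basis, the integrated squared error is Good's overlapping serial statistic [10]. At fixed resolution its limit is a weighted sum of chi-squared variables [4], and the factor three can be read off from that law. Other work on non-mixing data includes integrated risk bounds under $\widetilde\beta$-dependence [8], [7], pointwise limit theorems for dynamical systems [21], and degenerate $U$-statistics with a fixed kernel [17]. We know of no earlier limit theorem for the integrated squared error at growing resolution over a general non-mixing class. Our proof uses Gordin's martingale decomposition [11] and, as in [13], a martingale central limit theorem.

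Section 2 fixes the wavelet notation, and Section 3 introduces the dependence coefficients and the estimators. Section 4 contains the results and Section 5 some open questions. The proofs are in Sections 6 and 7.

## 2. Wavelets and Besov space

Let $\phi_1$ be a real, compactly supported, orthonormal scaling function of a multiresolution analysis of $\mathbf L^2(\mathbb R)$, with $\int\phi_1=1$. We assume throughout that $\phi_1$ has bounded variation, and we take it right-continuous. Then $\sum_k\phi_1(\cdot-k)=1$. The Haar function and all continuously differentiable Daubechies scaling functions [6] qualify. Put

$$\phi(\mathbf x)=\prod_{j=1}^d\phi_1(x_j),\qquad D=2^{d\tau},\qquad \phi_{\tau,\mathbf k}(\mathbf x)=\sqrt D\,\phi(2^\tau\mathbf x-\mathbf k),$$

$$K(\mathbf x,\mathbf y)=\sum_{\mathbf k\in\mathbb Z^d}\phi(\mathbf x-\mathbf k)\phi(\mathbf y-\mathbf k),\qquad K_\tau(\mathbf x,\mathbf y)=D\,K(2^\tau\mathbf x,2^\tau\mathbf y).$$

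Thus $K_\tau$ is the kernel of the orthogonal projection $P_\tau$ onto the span of the $\phi_{\tau,\mathbf k}$. The function $K(\mathbf x,\mathbf x)=\int K(\mathbf x,\mathbf y)^2d\mathbf y$ is $\mathbb Z^d$-periodic with mean one.

Smoothness is needed only for the bias. If the analysis is $r_0$-regular and $0<s<r_0$, then by [19]

$$\|P_\tau g-g\|_{\mathbf L^2}=O(2^{-\tau s})\qquad\text{for } g\in\mathbf B_{s,2,\infty}. \tag{2.1}$$

## 3. Statistical framework

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. Constants $C$ may change from line to line, but they do not depend on $n$, $\tau$ or time indices.

### 3.1. Weak dependence notion

Let $Z_i=(\mathbf X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary in $\mathbb R^d\times\mathbb R$. Put $\mathcal F_i=\sigma(Z_j,j\le i)$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_i)$, and define

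$$\widetilde\alpha_2(k)=\sup_{i,j\ge k}\ \sup_{\mathbf t,\mathbf t'}\big\|\mathbb P(Z_i\le\mathbf t,Z_j\le\mathbf t'\mid\mathcal F_0)-\mathbb P(Z_i\le\mathbf t,Z_j\le\mathbf t')\big\|_1 .$$

Up to a factor three, this is the two-index coefficient of [9] and [1], where the indicators are centred.

A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. Hence, if $G$ is a product of functions $u_l$ of the separate coordinates and $i,j\ge k$, then

$$\|\mathbb E_0G(Z_i,Z_j)-\mathbb EG(Z_i,Z_j)\|_1\le C\,\widetilde\alpha_2(k)\prod_l\big(\|u_l\|_\infty+{\rm TV}(u_l)\big). \tag{3.1}$$

This controls one cell at a time. The next inequality controls all cells together, with no loss in their number. Let $\mathcal Q_\tau$ be the family of dyadic cubes of side $2^{-\tau}$ in $\mathbb R^{2d}$.

**PROPOSITION 3.1.** *For all $\tau$ and all $i,j\ge k$,*

$$\sum_{Q\in\mathcal Q_\tau}\operatorname{Var}\Big(\mathbb P\big((\mathbf X_i,\mathbf X_j)\in Q\mid\mathcal F_0\big)\Big)\le C\,\widetilde\alpha_2(k),$$

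*where $C$ depends only on $d$.*

We prove this in the Appendix.

#### 3.1.1. Examples

The solution of (1.1) is uniform on $[0,1]$. Replacing $X_0$ by an independent copy changes $X_i$ by at most $b^{-i}$, so $\widetilde\alpha_2(k)\le Cb^{-k}$.

An orbit of a measure-preserving map $S$, read backwards, is a Markov chain with $\mathbf X_{i-1}=S(\mathbf X_i)$. The direction of time does not affect the estimators. For an interval map, $\widetilde\alpha_2$ decays geometrically whenever the iterates of the transition operator contract total variation of functions geometrically. This holds for the Gauss map [16]; see also [9, Section 6.3].

### 3.2. Linear wavelet estimators and their integrated squared error

Let $f$ be the density of $\mathbf X_0$, and put $m(\mathbf x)=\mathbb E(\varphi(Y_0)\mid\mathbf X_0=\mathbf x)$ and $g=mf$. The estimators are

$$\widehat f_n=\frac1n\sum_{i=1}^nK_\tau(\cdot,\mathbf X_i),\qquad \widehat g_n=\frac1n\sum_{i=1}^n\varphi(Y_i)K_\tau(\cdot,\mathbf X_i),\qquad \widehat m_n=\widehat g_n/\widehat f_n .$$

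Fix a bounded Borel function $c$ and a bounded Borel weight $w\ge0$ with compact support. Put

$$\widehat\Delta_n=\widehat g_n-c\widehat f_n,\qquad I_n=\int(\widehat\Delta_n-\mathbb E\widehat\Delta_n)^2w .$$

We distinguish three cases.

- In the *regression case*, $c=m$. Then $\widehat\Delta_n=(\widehat m_n-m)\widehat f_n$ wherever $\widehat f_n\neq0$.
- In the *density case*, $\varphi=1$ and $c=0$. Then $\widehat\Delta_n=\widehat f_n$.
- In the *global density case*, moreover, $f$ has compact support and $w=1$ on a neighbourhood of it.

With $\eta_i(\mathbf x)=K_\tau(\mathbf x,\mathbf X_i)(\varphi(Y_i)-c(\mathbf x))$, define

$$\gamma_\tau(\mathbf x,\mathbf y)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\eta_0(\mathbf x),\eta_k(\mathbf y)),$$

$$\mu_\tau=\int\gamma_\tau(\mathbf x,\mathbf x)w(\mathbf x)\,d\mathbf x,\qquad \Sigma_\tau^2=2\iint\gamma_\tau(\mathbf x,\mathbf y)^2w(\mathbf x)w(\mathbf y)\,d\mathbf x\,d\mathbf y .$$

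When $n$ is a multiple of $r$, split the sample into $r$ consecutive batches of equal length. Let $\widehat\Delta^{(1)},\dots,\widehat\Delta^{(r)}$ be the batch estimators, all at level $\tau$, and let $\mathbf G_n$ be the $r\times r$ matrix with entries

$$\frac nr\int(\widehat\Delta^{(s)}-\mathbb E\widehat\Delta_n)(\widehat\Delta^{(t)}-\mathbb E\widehat\Delta_n)\,w .$$

For $r=1$ it equals $nI_n$.

## 4. Assumptions and main results

**(A.1)** $\widetilde\alpha_2(k)=O(k^{-a})$ for some $a>4$.

**(A.2)** The density $f$ is bounded, and $\varphi$ has bounded variation on $\mathbb R$.

**(A.3)** $\tau=\tau_n\to\infty$ and $D^{1+1/a}=o(n)$.

**(A.4)** $\liminf\Sigma_\tau^2/D>0$.

**Comments on the assumptions.** The condition $\sum k^{1+1/d}\widetilde\alpha^{1/2}(k)<\infty$ of [1] implies (A.1) with $a=4+2/d$. Assumption (A.2) covers bounded responses and conditional distribution functions. No continuity of $f$ or $m$ is required. Theorem 4.3(i) gives simple sufficient conditions for (A.4).

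**THEOREM 4.1.** *Under (A.1)–(A.4), we have $\Sigma_\tau^2\asymp D$ and*

$$\frac{nI_n-\mu_\tau}{\Sigma_\tau}\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{4.1}$$

*More generally, for fixed $r$ and along the multiples of $r$, the matrix $(\mathbf G_n-\mu_\tau{\rm Id})/\Sigma_\tau$ converges in law to a standard Gaussian vector in the space of symmetric $r\times r$ matrices with the Frobenius norm.*

The range (A.3) cannot be enlarged.

**THEOREM 4.2.** *Suppose that $K(\mathbf x,\mathbf x)$ is not almost everywhere constant. Let $a>4$, and let $\tau_n\to\infty$ satisfy $D=o(n)$ and $\limsup D^{1+1/a}/n>0$. Then there is a stationary sequence, with uniform marginal on $[0,1]^d$, which satisfies (A.1), (A.2) and (A.4) in the global density case and for which (4.1) fails.*

The hypothesis on $K$ holds, for example, for the Daubechies scaling function with three vanishing moments, which is $C^1$ and has $\phi_1(1)\approx1.286>1$.

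We now compare $\Sigma_\tau^2$ with its value for independent data. Let $\nu_k$ be the law of $(\mathbf X_0,\mathbf X_k)$, and put $\sigma_c^2(\mathbf x)=\mathbb E((\varphi(Y_0)-c(\mathbf x))^2\mid\mathbf X_0=\mathbf x)$. Define

$$V_0=2\int(\sigma_c^2fw)^2,\qquad \mathcal C_k(\tau)=D\sum_{Q\in\mathcal Q_\tau}\nu_k(Q)^2 .$$

The latter is a correlation sum in the sense of [12], normalized at dimension $d$. We say that there are *no ties* if $\mathbb P(\mathbf X_0=\mathbf X_k)=0$ for all $k\ge1$.

**THEOREM 4.3.** *Assume (A.1) and (A.2), and let $\tau\to\infty$.*

(i) *In the density case, and also in any case with no ties, $\liminf\Sigma_\tau^2/D\ge V_0$.*

(ii) *We have $\Sigma_\tau^2/D\to V_0$ if*

$$\mathcal C_k(\tau)\to0\quad\text{for every }k\ge1. \tag{4.2}$$

(iii) *In the global density case, (4.2) is also necessary for $\Sigma_\tau^2/D\to V_0$.*

**REMARK 4.1.** Condition (4.2) does not involve the wavelet. It holds if each $\nu_k$, $k\geq1$, vanishes on sets of finite $d$-dimensional Hausdorff measure, and in particular if joint densities exist. To see this, let $Q_\tau(z)$ be the cube containing $z$. Then $\mathcal C_k(\tau)=\int D\nu_k(Q_\tau(z))\,\nu_k(dz)$, and the integrand is at most $\|f\|_\infty$. The set where its upper limit exceeds $\varepsilon$ is covered by arbitrarily small disjoint cubes with ${\rm side}(Q)^d\le\nu_k(Q)/\varepsilon$. That set has finite Hausdorff measure, so dominated convergence applies.

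Conversely, by the Cauchy–Schwarz inequality, (4.2) fails if some $\nu_k$ charges a set that meets only $O(D)$ cubes. This happens as soon as one observation is, with positive probability, a Lipschitz function of another.

**COROLLARY 4.1.** *Consider (1.1) in the global density case, with $\tau\to\infty$ and $2^\tau=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Then*

$$\frac{nI_n-2^\tau}{\sqrt{2^{\tau+1}}}\xrightarrow{\mathcal D}\mathcal N\Big(0,\,1+2\sum_{k\ge1}c_k\Big),\qquad c_k=\sum_{l\in\mathbb Z}\Big(\int\phi_1(b^kt-l)\phi_1(t)\,dt\Big)^2>0 .$$

*The variance equals $(b+1)/(b-1)$ if $b$ is a power of two or if $\phi_1$ is the Haar function.*

For $b=2$, a one-sided 5% test calibrated as for independent data therefore has asymptotic size about 17%, for every wavelet of Section 2.

**COROLLARY 4.2.** *Assume (A.1) and (A.2) in the global density case, with no ties and with $\phi$ continuous. Suppose that $\mathbf X_{i-1}=S(\mathbf X_i)$, and that each iterate $S^k$, $k\geq1$, is $C^1$ on an open set of full probability, with Jacobian matrix $J_k$. Suppose also that $J_k(\mathbf X_0)^\top\mathbf q\notin\mathbb Z^d$ almost surely for every $\mathbf q\in\mathbb Z^d\setminus\{0\}$. Then, with $\bar K(\mathbf u)=\int\phi(\mathbf t)\phi(\mathbf t+\mathbf u)\,d\mathbf t$,*

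$$\frac{\Sigma_\tau^2}{D}\to2\int f^2+4\sum_{k\ge1}\iint f(\mathbf x)^2\,\bar K(\mathbf u)\,\bar K(J_k(\mathbf x)\mathbf u)\,d\mathbf u\,d\mathbf x .$$

For $d=1$ the last assumption says that $(S^k)'$ is almost everywhere irrational, which is true for the Gauss map.

### 4.1. Confidence sets

The matrix form of Theorem 4.1 lets us eliminate both $\mu_\tau$ and $\Sigma_\tau$, in the spirit of batch $t$-statistics [15]. Fix $r\ge3$ and put $p=r(r-1)/2-1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the vectors with zero sum. The matrix $\mathbf H=\Pi\mathbf G_n\Pi$ has entries

$$\frac nr\int(\widehat\Delta^{(s)}-\widehat\Delta_n)(\widehat\Delta^{(t)}-\widehat\Delta_n)\,w,$$

so it can be computed from the data and $c$. Put

$$\widehat\mu=\frac{\operatorname{tr}\mathbf H}{r-1},\qquad \widehat\Sigma^2=\frac{r}{(r-1)p}\,|\mathbf H-\widehat\mu\,\Pi|^2 .$$

**COROLLARY 4.3.** *Under (A.1)–(A.4), along the multiples of $r$, the ratio $(nI_n-\widehat\mu)/\widehat\Sigma$ converges to Student's law with $p$ degrees of freedom. If moreover $f$ and $g$ satisfy the bound in (2.1) and $n2^{-\tau(2s+d/2)}\to0$, then $I_n$ may be replaced, here and in (4.1), by $\int(\widehat\Delta_n-g+cf)^2w$.*

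Let $t_{p,\beta}$ be the $\beta$-quantile of this Student law. Under all the assumptions of the corollary, in the density case the ball

$$\Big\{f_0:\ n\int(\widehat f_n-f_0)^2w\le\widehat\mu+t_{p,\beta}\widehat\Sigma\Big\}$$

contains $f$ with probability tending to $\beta$. In regression, the same holds for $m$ and the set of bounded functions $c$ such that $n\int(\widehat g_n-c\widehat f_n)^2w\le\widehat\mu(c)+t_{p,\beta}\widehat\Sigma(c)$. These statements concern each fixed process.

## 5. Concluding remarks

Fast decay of the $\widetilde\alpha$-coefficients does not make the global error behave as it does for independent data. Deterministic relations between observations correlate the estimation errors at distant points, and the integrated squared error accumulates these correlations.

Although (A.3) is sharp, we do not claim that the restriction $a>4$ is. We have not treated unbounded responses or thresholded estimators. Sup-norm confidence bands, raised in [1, Remark 4.3], also lie outside our results.

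## 6. Mathematical development

Put

$$T=D^{1/a},\qquad \delta_k=(k+1)^{-a/2},\qquad \epsilon_k=\min(1,\sqrt D\,\delta_k).$$

Assumption (A.3) gives $DT=o(n)$ and $D\log^2n=o(n)$. For $x,y>0$ and $\theta>1$,

$$\sum_{i\ge0}\min\big(x,\,y(i+1)^{-\theta}\big)\le C_\theta\,x^{1-1/\theta}y^{1/\theta}. \tag{6.1}$$

Since $a>4$, this yields $\sum_k\epsilon_k^{1/2}\le CT$.

We work with wavelet coefficients. Let $l=(e,\mathbf k)$ range over $e\in\{0,1\}$ and the $O(D)$ indices $\mathbf k$ for which the support of $\phi_{\tau,\mathbf k}$ meets that of $w$. Define

$$\zeta_i=\big(\varphi(Y_i)^e\phi_{\tau,\mathbf k}(\mathbf X_i)\big)_l,\qquad \Phi_i=\zeta_i-\mathbb E\zeta_i,\qquad \Gamma_k=\mathbb E\,\Phi_0\Phi_k^\top,\qquad \Gamma=\sum_{k\in\mathbb Z}\Gamma_k .$$

Put $\chi_{(1,\mathbf k)}=\phi_{\tau,\mathbf k}$, $\chi_{(0,\mathbf k)}=-c\,\phi_{\tau,\mathbf k}$ and $W_{ll'}=\int\chi_l\chi_{l'}w$. Then

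$$nI_n=\frac1n\sum_{i,j=1}^n\langle\Phi_i,W\Phi_j\rangle,\qquad \mu_\tau=\operatorname{tr}(W\Gamma),\qquad \Sigma_\tau^2=2\operatorname{tr}(W\Gamma W\Gamma).$$

The matrix $W$ is positive semidefinite and has bounded entries. It is banded, in the sense that $W_{ll'}=0$ for $|\mathbf k-\mathbf k'|>C$. Hence it is uniformly bounded on $\ell^2$ and on $\ell^4$, and $\sum|W_{ll'}|\le CD$. Compact support, orthonormality and (A.2) give, for deterministic $u$,

$$\sum_l|\Phi_{i,l}|\le C\sqrt D,\qquad \mathbb E\langle u,\zeta_i\rangle^2\le C|u|^2,\qquad |\mathbb E\zeta_i|\le C. \tag{6.2}$$

### Proof of Theorem 4.1

We need four lemmas, which use only (A.1) and (A.2).

**LEMMA 6.1.** *For $i,j\ge k\ge0$,*

$$\|\mathbb E_0\Phi_k\|_2\le C\sqrt D\,\delta_k,\qquad \|\mathbb E_0\Phi_i\Phi_j^\top-\mathbb E\Phi_i\Phi_j^\top\|_2\le CD\delta_k. \tag{6.3}$$

*Moreover $|\Gamma_k|\le C\sqrt D\,\delta_k$ and $\|\Gamma_k\|_{\rm op}\le C\epsilon_k$. Hence $|\Gamma|\le C\sqrt D$ and $\|\Gamma\|_{\rm op}\le CT$.*

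*Proof.* Each entry of $\zeta_i\zeta_j^\top$ has the form $D\,G(Z_i,Z_j)$, where $G$ is as in (3.1) with uniformly bounded norms. It vanishes unless $(\mathbf X_i,\mathbf X_j)$ lies in a union $U$ of at most $C$ cubes of $\mathcal Q_\tau$, and each cube is used by at most $C$ entries.

Let $P$ be the law of $(\mathbf X_i,\mathbf X_j)$, let $P_0$ be its conditional law given $\mathcal F_0$, and put $z=\mathbb E_0G-\mathbb EG$. Then $|z|\le C|P_0(U)-P(U)|+CP(U)$. Multiplying by $|z|$ and using $2xy\le x^2+y^2$, we get

$$z^2\le C(P_0(U)-P(U))^2+CP(U)|z| .$$

Take expectations and sum over the entries. By Proposition 3.1 and (3.1), the total is at most $C\delta_k^2$. The same argument applies to the entries of $\zeta_k/\sqrt D$, using Proposition 3.1 with equal indices. Centring, with $|\mathbb E\zeta_i|\le C$, gives (6.3).

By (6.2) and duality, $|\mathbb E(\Phi_0\,y)|\le C\|y\|_2$ for every real random variable $y$. Applying this to each coordinate of $\mathbb E_0\Phi_k$ bounds $|\Gamma_k|$. Finally, (6.2) gives $\|\Gamma_k\|_{\rm op}\le C$. □

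Following [11], put

$$R_i=\sum_{k\ge1}\mathbb E_i\Phi_{i+k},\qquad M_i=\Phi_i+R_i-R_{i-1}.$$

The $M_i$ are stationary martingale differences. By (6.2) and (6.3), $\|\mathbb E_0\Phi_k\|_4\le C\sqrt{D\delta_k}$, so

$$\|R_i\|_4+\|M_i\|_4\le C\sqrt D. \tag{6.4}$$

Let $\Theta_i=\Phi_i\Phi_i^\top+\Phi_iR_i^\top+R_i\Phi_i^\top$. Taking outer squares in $\Phi_i+R_i=M_i+R_{i-1}$ gives

$$M_iM_i^\top=\Theta_i+\big(R_iR_i^\top-R_{i-1}R_{i-1}^\top\big)-\big(M_iR_{i-1}^\top+R_{i-1}M_i^\top\big). \tag{6.5}$$

The first bracket telescopes, and the second is a martingale difference. In particular $\mathbb EM_iM_i^\top=\mathbb E\Theta_i=\Gamma$. For an interval of integers $J=(t,t+\ell]$, write $M_J=\sum_{i\in J}M_i$.

**LEMMA 6.2.** *We have $\|M_J\|_4\le C\sqrt{\ell D}$, and*

$$\|\mathbb E_tM_JM_J^\top-\ell\Gamma\|_2\le CD, \tag{6.6}$$

$$\Big\|\sum_{i\in J}(M_iM_i^\top-\Gamma)\Big\|_2\le CD\sqrt\ell,\qquad \sum_l\mathbb EM_{J,l}^4\le C(\ell^2D+\ell D^2). \tag{6.7}$$

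*Proof.* The first bound follows from (6.4) and Burkholder's inequality (Lemma 7.2). Take $t=0$. By (6.2) and (6.3),

$$\|\mathbb E_0\Phi_i\Phi_{i+k}^\top-\Gamma_k\|_2\le CD\min(\delta_i,\delta_k).$$

The right side is summable over $i,k\ge0$, because $a>4$. Hence $\sum_{i\ge1}\|\mathbb E_0\Theta_i-\Gamma\|_2\le CD$. Since $\mathbb E_0M_JM_J^\top=\sum_{i\in J}\mathbb E_0M_iM_i^\top$, the bound (6.6) follows from (6.4) and (6.5).

Put $V_i=M_iM_i^\top-\Gamma$. Expanding the square and using (6.6), we get

$$\Big\|\sum_{i\in J}V_i\Big\|_2^2\le\sum_{i\in J}\|V_i\|_2\Big(\|V_i\|_2+2\Big\|\sum_{i<j\le\ell}\mathbb E_iV_j\Big\|_2\Big)\le C\ell D^2 .$$

Finally, Burkholder's inequality in each coordinate bounds $\sum_l\mathbb EM_{J,l}^4$ by $C\,\mathbb E|\sum_{i\in J}M_iM_i^\top|^2$. This is at most $C(\ell^2|\Gamma|^2+\ell D^2)$. □

**LEMMA 6.3.** *For every deterministic matrix $B$,*

$$\Big\|\sum_{i,j\in J,\ j<i}\langle BM_j,M_i\rangle\Big\|_2\le C\|B\|_{\rm op}\big(\ell\sqrt D+D\sqrt\ell\,\log2\ell\big). \tag{6.8}$$

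*Moreover,*

$$\Big\|\sum_{i\in J}\big(\langle M_i,WM_i\rangle-\mu_\tau\big)\Big\|_2\le CD\sqrt{\ell T}. \tag{6.9}$$

*Proof.* The sum in (6.8) is a martingale in $\ell$, so we may assume that $\ell$ is a power of two. If $J'$ and $J''$ are consecutive intervals of length $v$, then Lemma 6.2 gives

$$\mathbb E\langle BM_{J'},M_{J''}\rangle^2\le v^2\operatorname{tr}(B^\top\Gamma B\Gamma)+CD\|BM_{J'}\|_4^2\le C\|B\|_{\rm op}^2(v^2D+vD^2).$$

The sum in (6.8) is the sum of these products over the two halves of all dyadic subintervals of $J$. For each $v$ there are $\ell/(2v)$ products, and they are orthogonal. Their sum therefore has norm at most $C\|B\|_{\rm op}\sqrt\ell\,(\sqrt{vD}+D)$. Summing over $v=1,2,4,\dots,\ell/2$ proves (6.8).

For (6.9), multiply (6.5) by $W$ and take traces. By (6.4), the two brackets contribute $O(D\sqrt\ell)$ in $\mathbf L^2$. To handle $\Theta_i$, fix $k\ge0$ and let $z_i$ be the centred version of $D^{-1}\langle\Phi_i,W\mathbb E_i\Phi_{i+k}\rangle$. Then

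$$|z_i|\le C,\qquad \|z_i\|_2\le C\delta_k,\qquad \|\mathbb E_0z_i\|_1\le CD\delta_i^2 .$$

The last bound follows by applying (3.1) to each entry and using $\sum|W_{ll'}|\le CD$. Thus $|\mathbb Ez_0z_i|\le C\min(\delta_k^2,D\delta_i^2)$, and (6.1) gives

$$\Big\|\sum_{i\in J}z_i\Big\|_2\le C\sqrt{\ell T}\,\delta_k^{1-1/a}.$$

This is summable in $k$. □

The next lemma is a law of large numbers in any direction that depends on the past and has small coordinates. Put

$$\lambda=T^{(a-3)/2},\qquad i_0=\lceil T^2\rceil .$$

Then $\lambda^2T^4=DT$, $D\delta_{i_0}\le1$ and $T/\lambda^2\to0$.

**LEMMA 6.4.** *Let $u$ be $\mathcal F_0$-measurable, with $|u|\le C_0$ and $\max_l|u_l|\le\lambda/\sqrt D$. Then, for $i,\ell>i_0$,*

$$\mathbb E\langle u,M_i\rangle^4\le CDT,\qquad \Big\|\sum_{i_0<i\le\ell}\big(\langle u,M_i\rangle^2-\langle u,\Gamma u\rangle\big)\Big\|_2\le C\sqrt{\ell DT}.$$

*Proof.* Put $x_i=\langle u,\Phi_i\rangle$, so that $|x_i|\le C\lambda$ by (6.2). For $i\ge i_0$, the second bound in (6.3) gives $\mathbb Ex_i^2\le C+CD\delta_i\le C$. Combining this with the first bound in (6.3), we obtain for $i\ge i_0$ and $k\ge0$

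$$\|\mathbb E_ix_{i+k}\|_2\le C\epsilon_k,\qquad \|\mathbb E_ix_{i+k}\|_4\le C(\lambda\epsilon_k)^{1/2}.$$

Summation over $k$ gives $\|x_i\|_4+\|\langle u,R_i\rangle\|_4\le C\sqrt\lambda\,T=C(DT)^{1/4}$. This proves the first claim. It also shows that the brackets in (6.5) contribute $O(\sqrt{\ell DT})$ to the second.

For the remaining terms, fix $k\geq0$ and put $y_i=x_i\mathbb E_ix_{i+k}-\langle u,\Gamma_ku\rangle$. For $i>i_0$ and $j\ge0$, the preceding bounds and Lemma 6.1 give

$$\|y_i\|_2\le C\lambda\epsilon_k,\qquad \|\mathbb E_iy_{i+j}\|_2\le C\min(\lambda\epsilon_k,D\delta_j).$$

Expanding the square and using (6.1), we get

$$\Big\|\sum_{i_0<i\le\ell}y_i\Big\|_2\le C\sqrt\ell\,T(\lambda\epsilon_k)^{1-1/a}.$$

The sum over $k$ is at most $C\sqrt\ell\,\lambda T^2=C\sqrt{\ell DT}$. □

*Completion of the proof.* Lemma 6.1 gives $\Sigma_\tau^2\le CD$. Arguing along subsequences, we may assume that $\Sigma_\tau^2/D\to2\varsigma^2>0$. Fix a nonzero symmetric $r\times r$ matrix $A$. Write $A(i,j)$ for its entry indexed by the batches containing $i$ and $j$. By the Cramér–Wold device, it suffices to show that

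$$\Xi_n=\frac1{n\sqrt D}\Big(\sum_{i,j}A(i,j)\langle\Phi_i,W\Phi_j\rangle-\mu_\tau\sum_iA(i,i)\Big)\xrightarrow{\mathcal D}\mathcal N\big(0,\,2\varsigma^2|A|^2/r^2\big). \tag{6.10}$$

*Step 1: reduction to products of distinct blocks.* Replacing $\Phi_i$ by $M_i$ changes each batch sum by $O(\sqrt D)$ in $\mathbf L^2$. It therefore changes $\Xi_n$ by $O_{\mathbb P}(\sqrt{D/n})$. By (6.9), the centred terms with $i=j$ then contribute $O_{\mathbb P}(\sqrt{DT/n})$, which tends to zero.

Fix $q\ge2$, and cut each batch into $q$ intervals whose lengths differ by at most one. Call the resulting intervals $J_1,\dots,J_{rq}$, and let $A_{[s,t]}$ be the value of $A(i,j)$ on $J_s\times J_t$. The sums over pairs $j<i$ within the different intervals are mutually orthogonal. By (6.8), their total contribution has $\mathbf L^2$ norm at most $Cq^{-1/2}+o(1)$, with $C$ independent of $q$. What remains is

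$$\Xi_{n,q}=\frac2{\sqrt n}\sum_s\sum_{i\in J_s}\langle u_s,M_i\rangle,\qquad u_s=\frac1{\sqrt{nD}}\sum_{t<s}A_{[s,t]}WM_{J_t}.$$

In the next steps, constants may depend on $q$.

*Step 2: properties of $u_s$.* Let $B={\rm Id}$ or $B=W\Gamma W$. In both cases $|B|\le C\sqrt D$ and $\|B\|_{\rm op}\le CT$. For an interval $J\subset[1,n]$ of length $\ell$, the bounds (6.7) and (6.8) give

$$\|\langle M_J,BM_J\rangle-\ell\operatorname{tr}(B\Gamma)\|_2\le C\big(D^{3/2}\sqrt n+Tn\sqrt D\big)=o(nD).$$

Inclusion–exclusion over intervals then gives $\langle M_J,BM_{J'}\rangle=o_{\mathbb P}(nD)$ for disjoint $J$ and $J'$. Since $\operatorname{tr}\Gamma\le CD$, there is a constant $C_0$ with $\mathbb P(|u_s|>C_0)\to0$. Moreover,

$$\langle u_s,\Gamma u_s\rangle\xrightarrow{\mathbb P}\frac{\varsigma^2}{rq}\sum_{t<s}A_{[s,t]}^2,\qquad \mathbb E\sum_lu_{s,l}^4\le\frac CD, \tag{6.11}$$

where the second relation comes from (6.7).

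*Step 3: truncation.* Write $u_s\mathbb 1_{\{|u_s|\le C_0\}}=u_s'+u_s''$, where $u_s'$ retains the coordinates of modulus at most $\lambda/\sqrt D$. By (6.11), $\mathbb E|u_s''|^2\le C/\lambda^2$, and hence

$$\mathbb E\langle u_s'',\Gamma u_s''\rangle\le CT/\lambda^2\to0 .$$

As $\Gamma$ is positive semidefinite, the limit in (6.11) also holds for $u_s'$. By (6.6), $\mathbb E\langle u_s'',M_{J_s}\rangle^2=o(n)$. The same inequality shows that the sum of the first $i_0$ terms $\langle u_s',M_i\rangle$ in $J_s$ has second moment at most $C(i_0T+D)=o(n)$. In $\Xi_{n,q}$ we may thus replace $u_s$ by $u_s'$ and omit those terms.

*Step 4: the martingale limit.* The remaining summands $2n^{-1/2}\langle u_s',M_i\rangle$ form a martingale difference array. By Lemma 6.4, the sum of their fourth moments is $O(DT/n)=o(1)$. By the same lemma and (6.11), the sum of their squares converges in probability to

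$$\frac{4\varsigma^2}{(rq)^2}\sum_{t<s}A_{[s,t]}^2=\frac{2\varsigma^2}{r^2}\Big(|A|^2-\frac1q\sum_{j=1}^rA_{jj}^2\Big).$$

By Lemma 7.2, $\Xi_{n,q}$ is asymptotically centred normal with this variance. Letting $q\to\infty$ and using Step 1 proves (6.10). □

### Proof of Theorem 4.2

The construction keeps a pattern at the scale $2^{-\tau}$ frozen for a time of order $n/D$. Quadrant probabilities are almost insensitive to this pattern, but the diagonal terms of $I_n$ are not.

*Construction.* Put $v(\mathbf x)=K(\mathbf x,\mathbf x)=\prod_jv_1(x_j)$. Since $v_1$ is not constant, there is a $1$-periodic function $\kappa_1$, constant on the dyadic intervals of some length $2^{-j_0}$, such that

$$|\kappa_1|\le\tfrac12,\qquad \int_0^1\kappa_1=0,\qquad \int_0^1\kappa_1v_1>0.$$

Let $\kappa(\mathbf x)=\prod_j\kappa_1(x_j)$ and $c_*=\int_{[0,1]^d}\kappa v>0$.

Choose a subsequence $n_j$, with levels $\tau_j$ and $D_j=2^{d\tau_j}$, along which $1\le n_j/D_j\le CD_j^{1/a}$. Take it so sparse that

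$$\tau_{j+1}\ge\tau_j+j_0,\qquad D_{j+1}\ge n_j^3,\qquad D_j\ge2^{j^2}.$$

Let $L\ge1$ be a constant, to be chosen later, and put $T_j=Ln_j/D_j$. Take independent stationary sign sequences $(\omega_j(i))_{i\in\mathbb Z}$, $j\geq1$. At each step, $\omega_j$ is replaced by a fresh symmetric sign with probability $1/T_j$ and is otherwise unchanged.

For a sign vector $\omega$, put

$$p_j(\omega,\mathbf x)=\prod_{j'<j}\big(1+\omega_{j'}\kappa(2^{\tau_{j'}}\mathbf x)\big),\qquad \mathbf x\in[0,1)^d .$$

This is a probability density, bounded by $2^j$ and constant on the cubes of level $\tau_j$. The integral of $\kappa(2^{\tau_j}\cdot)$ over the part of such a cube lying in $[0,\mathbf t]$ vanishes unless the cube contains $\mathbf t$. The distribution functions of the $p_j$ therefore converge uniformly to

$$F_\omega(\mathbf t)=t_1\cdots t_d+\sum_j\omega_j\,p_j(\omega,\mathbf t)\,e_j(\mathbf t), \tag{6.12}$$

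where the $e_j$ are deterministic and $|e_j|\le1/D_j$. The law $F_\omega$ gives each cube of level $\tau_j$ the same mass as $p_j$ does.

Given all the signs, let the $\mathbf X_i$ be independent with laws $F_{\omega(i)}$, and put $Y_i=0$. This sequence is stationary and has uniform marginal.

*Dependence coefficients.* Enlarge $\mathcal F_0$ by the signs up to time $0$; this can only increase $\widetilde\alpha_2$. Let $\omega^*$ have independent initial signs at time $0$ and the same later replacements as $\omega$. Conditionally on the replacement times, both $p_j(\omega(i),\mathbf t)$ and $p_j(\omega^*(i),\mathbf t)$ have mean one. For $i\ge k$, (6.12) thus gives

$$\mathbb E|F_{\omega(i)}(\mathbf t)-F_{\omega^*(i)}(\mathbf t)|\le\sum_j\frac2{D_j}\sum_{j'\le j}e^{-k/T_{j'}}\le4\sum_j\frac{e^{-k/T_j}}{D_j}\le Ck^{-a}.$$

The last step uses $T_j\le CD_j^{1/a}$ and the fact that the $D_j$ are distinct powers of two. Given the signs, each probability in the definition of $\widetilde\alpha_2$ is a product of at most two such distribution functions. Since the future of $\omega^*$ is independent of $\mathcal F_0$, (A.1) follows.

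*Off-diagonal terms.* Let $n=n_j$ and $D=D_j$, and keep only the coordinates with $e=1$. Then $nI_n=|\sum_i\Phi_i|^2/n$. Put $\vartheta_i=\mathbb E(\Phi_i\mid\omega)$. The bound on $p_j$ gives

$$|\vartheta_i|\le C2^j,\qquad \mathbb E(\langle u,\Phi_i\rangle^2\mid\omega)\le C2^j|u|^2.$$

For $k\ge1$ we have $\Gamma_k=\mathbb E\,\vartheta_0\vartheta_k^\top=\mathbb E\,\vartheta_0(\mathbb E_0\Phi_k)^\top$, so (6.3) gives $|\Gamma_k|+|\operatorname{tr}\Gamma_k|\le C4^j\epsilon_k$. Since $2^j=D^{o(1)}$, it follows that

$$\Sigma_\tau^2\sim2D,\qquad \mu_\tau=D+o(\sqrt D),\qquad \mathbb E\Big|\sum_{i\le n}\vartheta_i\Big|^2\le Cn4^jT .$$

Let $U=\sum_{i\ne i'}\langle\Phi_i-\vartheta_i,\Phi_{i'}-\vartheta_{i'}\rangle$. In $\sum_{i\ne i'}\langle\Phi_i,\Phi_{i'}\rangle-U$, the part linear in the $\Phi_i-\vartheta_i$ has second moment $O(n^28^jT)$. The other part has first absolute moment $O(n4^jT)$. Both are $o_{\mathbb P}(n\sqrt D)$.

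Conditional independence gives

$$\mathbb EU^2\le2\sum_{i\ne i'}\mathbb E\langle\Phi_i,\Phi_{i'}\rangle^2\le C_1\sum_{i\ne i'}\Big(1+D^2\,\mathbb P\big(|\mathbf X_i-\mathbf X_{i'}|\le C_12^{-\tau}\big)\Big),$$

where $C_1$ depends only on $\phi$. For two cubes $Q,Q'$ of level $\tau_j$ in $[0,1)^d$,

$$\mathbb P(\mathbf X_i\in Q,\ \mathbf X_{i'}\in Q')\le D^{-2}\prod_{j'<j}\big(1+e^{-|i-i'|/T_{j'}}\big).$$

The product is at most $2^j$, and it tends to one uniformly for $|i-i'|\ge\sqrt n$. Hence $\limsup\mathbb EU^2/(n^2D)\le C_2$, where $C_2$ does not depend on $L$.

*Diagonal terms.* We have $|\Phi_i|^2=Dv(2^\tau\mathbf X_i)+O(1)$. The product of the variation norms of the factors of $v(2^\tau\cdot)$ on $[0,1]$ is $O(D)$. Thus (6.12) gives

$$\mathbb E\big(v(2^\tau\mathbf X_i)\mid\omega\big)=1+c_*\omega_j(i)+O\Big(D\sum_{j'>j}\frac{2^{j'}}{D_{j'}}\Big)=1+c_*\omega_j(i)+O(1/n).$$

The deviations from these conditional means sum to $O_{\mathbb P}(\sqrt n)$. Since $D=o(n)$, we conclude that

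$$\frac{nI_n-\mu_\tau}{\sqrt D}=\frac{c_*\sqrt D}{n}\sum_{i=1}^n\omega_j(i)+\frac U{n\sqrt D}+o_{\mathbb P}(1).$$

The variables $\omega_j(i)-(1-1/T_j)\omega_j(i-1)$ are bounded martingale differences. Their conditional variance is constant and equivalent to $2/T_j$, and their sum is $T_j^{-1}\sum_i\omega_j(i)+O(1)$. As $n/T_j\to\infty$, the martingale central limit theorem shows that the first term on the right converges to $\mathcal N(0,2Lc_*^2)$.

If (4.1) held, the left side would converge to $\mathcal N(0,2)$. Passing to a joint subsequential limit and using Fatou's lemma, we would obtain $c_*\sqrt{2L}\le\sqrt2+\sqrt{C_2}$. This is false for large $L$. Finally, (A.4) follows from Theorem 4.3(i), proved next. □

### Proof of Theorem 4.3

The bilinear form $[B,B']=\operatorname{tr}(WBWB'^\top)$ is positive semidefinite and satisfies $[B,B]\le C|B|^2$. We have $\Sigma_\tau^2=2[\Gamma,\Gamma]$. Put $\widetilde\Gamma_k=\mathbb E\zeta_0\zeta_k^\top$, so that $|\widetilde\Gamma_k-\Gamma_k|\le C$. The bound $|\Gamma_k|\le C\sqrt D\,\delta_{|k|}$ allows us to pass to the limit term by term in sums over $k$.

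*The term $k=0$.* We have

$$[\widetilde\Gamma_0,\widetilde\Gamma_0]=\iint\big(\mathbb E\,\eta_0(\mathbf x)\eta_0(\mathbf y)\big)^2w(\mathbf x)w(\mathbf y)\,d\mathbf x\,d\mathbf y .$$

Substitute $\mathbf y=\mathbf x+2^{-\tau}\mathbf u$ and $\mathbf X_0=\mathbf x+2^{-\tau}\mathbf v$. Only bounded $\mathbf u$ and $\mathbf v$ contribute. The functions $f$, $w$, $c$ and the first two conditional moments of $\varphi(Y_0)$ are bounded. By continuity of translations in $\mathbf L^1_{\rm loc}$, we may evaluate all of them at $\mathbf x$, at a cost of $o(D)$. The reproducing property of $K$ then gives

$$D^{-1}[\Gamma_0,\Gamma_0]=\int(\sigma_c^2fw)^2(\mathbf x)\,K(2^\tau\mathbf x,2^\tau\mathbf x)\,d\mathbf x+o(1)\to V_0/2, \tag{6.13}$$

because $K(\mathbf x,\mathbf x)$ is bounded and periodic with mean one.

*Asymptotic orthogonality.* For a Borel set $E\subset\mathbb R^{2d}$, let $\widetilde\Gamma_k^E=\mathbb E\,\zeta_0\zeta_k^\top\mathbb 1_E(\mathbf X_0,\mathbf X_k)$. Since $\nu_k(Q)\le C/D$,

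$$|\widetilde\Gamma_k^E|^2\le CD^2\sum_Q\nu_k(Q\cap E)^2\le CD\min\big(\mathcal C_k(\tau),\nu_k(E)\big). \tag{6.14}$$

Under (4.2), this gives $|\Gamma-\Gamma_0|=o(\sqrt D)$, which proves (ii).

If $E$ and $E'$ are disjoint compact sets, then $[\widetilde\Gamma_k^E,\widetilde\Gamma_j^{E'}]=0$ for large $\tau$, because $W$ is banded. Inner regularity and (6.14) therefore give

$$[\widetilde\Gamma_k^E,\widetilde\Gamma_j^{E'}]=o(D)\quad\text{for all disjoint Borel sets }E,E'. \tag{6.15}$$

Let $E$ be the diagonal of $\mathbb R^d\times\mathbb R^d$. Then $[\Gamma_0,\Gamma_k]=[\widetilde\Gamma_0,\widetilde\Gamma_k^E]+o(D)$. For $k\neq0$, the first term on the right vanishes if there are no ties. In the density case it is nonnegative, since both matrices are positive semidefinite. In either case,

$$[\Gamma,\Gamma]\ge[\Gamma_0,\Gamma_0]+[\Gamma-\Gamma_0,\Gamma-\Gamma_0]-o(D). \tag{6.16}$$

Together with (6.13), this proves (i).

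*Necessity.* In the global density case, keep only the coordinates with $e=1$. For large $\tau$, the form $[\cdot,\cdot]$ coincides with the Frobenius product on the matrices under consideration. If $\Sigma_\tau^2/D\to V_0$, then (6.16) gives $|\Gamma-\Gamma_0|=o(\sqrt D)$.

Fix $N\ge k\ge1$, and apply Lemma 7.1 to the positive measure $\sum_{1\le|j|\le N}\nu_j$, which dominates $\nu_k$. We obtain

$$\limsup_\tau\mathcal C_k(\tau)^{1/2}\le C\limsup_\tau D^{-1/2}\Big|\sum_{1\le|j|\le N}\widetilde\Gamma_j\Big|\le C\sum_{j>N}\delta_j ,$$

with $C$ independent of $N$. Letting $N\to\infty$ proves (iii). □

### Proof of Corollaries 4.1 and 4.2

In both corollaries $\mathbf X_{i-1}=S(\mathbf X_i)$. For (1.1), $S(x)=bx\bmod1$, and there are no ties because $X_0-X_k\equiv(b^k-1)X_k$ is uniform modulo one.

The law $\nu_j$ is carried by $\{\mathbf x=S^j\mathbf y\}$ if $j\ge0$, and by $\{\mathbf y=S^{-j}\mathbf x\}$ if $j<0$. The $\nu_k$-measure of this set is the probability of a tie at lag $k-j$. The $\nu_k$ are therefore mutually singular, and (6.13) and (6.15) give

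$$\lim_\tau\frac{\Sigma_\tau^2}{D}=2\int f^2+4\sum_{k\ge1}\lim_\tau\frac{|\widetilde\Gamma_k|^2}{D}, \tag{6.17}$$

provided that the limits on the right exist.

*The autoregression.* Fix $k$. For all but $O(b^k)$ of the $D+O(1)$ relevant indices $l'$, the support of $\phi_{\tau,l'}$ lies in one interval $(jb^{-k},(j+1)b^{-k})$. For such $l'$,

$$(\widetilde\Gamma_k)_{ll'}=\int\phi_1(b^kt+b^kl'-Dj-l)\,\phi_1(t)\,dt,$$

so the column has squared norm $c_k$. The other columns have bounded norm by (6.2). Hence $|\widetilde\Gamma_k|^2/D\to c_k$.

The integrals defining $c_k$ sum to one, so $c_k>0$. In the two special cases, $\phi_1$ lies in the span of the orthonormal system $b^{k/2}\phi_1(b^k\cdot-l)$, and Parseval's identity gives $c_k=b^{-k}$.

For the centring, $\operatorname{tr}\Gamma_0=D+O(1)$. For $k\ge1$,

$$|\operatorname{tr}\Gamma_k|\le C+CD\,\mathbb P(|X_0-X_k|\le C/D)\le C,$$

while $|\operatorname{tr}\Gamma_k|\le CD\delta_k$ by (6.3). Thus (6.1) gives $\mu_\tau=D+O(D^{2/a})=D+o(\sqrt D)$. Corollary 4.1 follows from Theorem 4.1 with $a$ large enough.

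*General maps.* Put $h=2^{-\tau}$ and $K^\circ(\mathbf t,\mathbf u)=K(\mathbf t,\mathbf t+\mathbf u)$. This function is uniformly continuous, periodic in $\mathbf t$ with mean $\bar K(\mathbf u)$, and zero for large $|\mathbf u|$. With a prime denoting an independent copy,

$$|\widetilde\Gamma_k|^2=\mathbb E\,K_\tau(\mathbf X_0,\mathbf X_0')K_\tau(\mathbf X_k,\mathbf X_k').$$

Substitute $\mathbf X_k=\mathbf x$ and $\mathbf X_k'=\mathbf x+h\mathbf u$. Differentiability of $S^k$ and continuity of translations give

$$\frac{|\widetilde\Gamma_k|^2}{D}=\iint f(\mathbf x)^2K^\circ(\mathbf x/h,\mathbf u)\,K^\circ\big(S^k(\mathbf x)/h,J_k(\mathbf x)\mathbf u\big)\,d\mathbf u\,d\mathbf x+o(1).$$

Replace each $K^\circ$ by a Fejér sum in its first argument; the error is uniformly small. For integer vectors $(\mathbf p,\mathbf q)\ne0$, the function $\mathbf p\cdot\mathbf x+\mathbf q\cdot S^k(\mathbf x)$ has nonzero gradient $f$-almost everywhere. It therefore maps $f(\mathbf x)d\mathbf x$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma, only the constant Fourier modes survive as $h\to0$. Together with (6.17), this proves Corollary 4.2. □

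### Proof of Corollary 4.3

Let $\mathbf v=r^{-1/2}(1,\dots,1)^\top$, so that $nI_n=\mathbf v^\top\mathbf G_n\mathbf v$. Three subspaces of the symmetric matrices are mutually orthogonal: the line through $\mathbf v\mathbf v^\top$, the line through $\Pi$, and the $p$-dimensional space of traceless matrices of the form $\Pi B\Pi$. By Theorem 4.1,

$$\Big(\frac{nI_n-\mu_\tau}{\Sigma_\tau},\ \frac{\widehat\mu-\mu_\tau}{\Sigma_\tau},\ \frac{|\mathbf H-\widehat\mu\,\Pi|^2}{\Sigma_\tau^2}\Big)$$

converges to a vector of independent variables with laws $\mathcal N(0,1)$, $\mathcal N(0,1/(r-1))$ and $\chi_p^2$. This gives the Student limit.

The bias is $B_\tau=(P_\tau g-g)-c(P_\tau f-f)$, and $n\int B_\tau^2=o(\sqrt D)$ by assumption. The cross term is

$$2n\int(\widehat\Delta_n-\mathbb E\widehat\Delta_n)B_\tau w=2\sum_i\langle u,\Phi_i\rangle,\qquad u_l=\int\chi_lB_\tau w .$$

Bessel's inequality gives $|u|^2\le C\int B_\tau^2$. By Lemma 6.1, the cross term has variance at most $CnT|u|^2=o(T\sqrt D)=o(D)$. Both terms are negligible compared with $\Sigma_\tau$. □

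## 7. Appendix

### Proof of Proposition 3.1

It suffices to treat the cubes $Q_1,\dots,Q_N$ tiling a large box, listed in lexicographic order. Let $P$ and $P_0$ be as in Lemma 6.1, and put

$$z_s=P_0(Q_s)-P(Q_s),\qquad F_s=z_1+\dots+z_s,\qquad F_0=0 .$$

A lexicographic initial segment is a disjoint union of at most $2d$ boxes. Hence (3.1) gives $\mathbb E|F_s|\le C\widetilde\alpha_2(k)$ for every $s$.

The increasing function $\psi(x)=x|x|$ satisfies

$$\tfrac12(x-y)^2\le|\psi(x)-\psi(y)|\le|x-y|(|x|+|y|).$$

Put $y_s=\psi(F_s)-\psi(F_{s-1})$. Since $z_s\ge-P(Q_s)$, the negative part of $y_s$ is at most $P(Q_s)(|F_s|+|F_{s-1}|)$. Also $\sum_sy_s=\psi(F_N)\le|F_N|$, because $|F_N|\le1$. Therefore

$$\sum_sz_s^2\le2\sum_s|y_s|\le2|F_N|+4\sum_sP(Q_s)(|F_s|+|F_{s-1}|).$$

Taking expectations and using $\sum_sP(Q_s)\le1$ completes the proof. □

The next lemma uses the idea, due to Walter and Shen [24], of forming a positive function from exponentially weighted translates of the scaling function.

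**LEMMA 7.1.** *Let $\phi^\otimes(\mathbf x,\mathbf y)=\phi(\mathbf x)\phi(\mathbf y)$. There is a constant $C$ such that, for every $\tau$ and every finite positive measure $\nu$ on $\mathbb R^{2d}$,*

$$\sum_{Q\in\mathcal Q_\tau}\nu(Q)^2\le C\sum_{\mathbf k\in\mathbb Z^{2d}}\Big(\int\phi^\otimes(2^\tau z-\mathbf k)\,\nu(dz)\Big)^2 .$$

*Proof.* By scaling, take $\tau=0$. Let $\varrho(z)=e^{-\varepsilon|z|}$. The translates of $\phi^\otimes$ are bounded, compactly supported and sum to one. For small $\varepsilon$, it follows that

$$\sum_{\mathbf k}\varrho(\mathbf k)\phi^\otimes(z-\mathbf k)\ge\varrho(z)\big(1-C(e^{C\varepsilon}-1)\big)\ge\varrho(z)/2 .$$

Translating by $\mathbf j\in\mathbb Z^{2d}$ and integrating, we get

$$\nu(\mathbf j+[0,1)^{2d})\le C\sum_{\mathbf k}\varrho(\mathbf k-\mathbf j)\int\phi^\otimes(z-\mathbf k)\,\nu(dz).$$

Young's convolution inequality finishes the proof. □

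We have used the following classical results.

**LEMMA 7.2.** (i) (Burkholder [5]) *Martingale differences $y_i$ in a Hilbert space satisfy $\mathbb E|\sum y_i|^4\le C\,\mathbb E(\sum|y_i|^2)^2$, with an absolute constant $C$.*

(ii) (McLeish [18, Theorem 2.3]) *Let $(y_{ni})$ be a real martingale difference array. If $\max_i|y_{ni}|\to0$ in $\mathbf L^2$ and $\sum_iy_{ni}^2$ converges in probability to a constant $\sigma^2>0$, then $\sum_iy_{ni}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*
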